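\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.4cm]{geometry}
\usepackage[shortlabels]{enumitem}
\usepackage[hidelinks]{hyperref}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\re}{Re}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title{Quantum Broadcast Channel Simulation via Random Swaps}
\author{Claude}
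\date{Autonomous unpublished manuscript}

\begin{abstract}
Cheng, Gao, and Berta determined the classical communication rates needed to
simulate a finite-dimensional quantum broadcast channel when the sender shares
free entanglement with each receiver separately. They also bounded the
diamond-norm error at every blocklength. We give a short proof of both theorems
for any number of receivers. The error exponents are the same, and the
polynomial prefactor is replaced by its square root. The main step is an
elementary proof of multipartite convex splitting: we give every register a
twin, swap twins at random, and apply Jensen's inequality. Neither
interpolation nor smoothing is needed. Uhlmann's theorem, the bilinear minimax
theorem, and one operator inequality then yield a protocol that works for all
inputs.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}\label{sec:intro}

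In \emph{quantum channel simulation}, distant parties reproduce a noisy channel
from shared entanglement and as little communication as possible. For a single
receiver, the \emph{Quantum Reverse Shannon Theorem} \cite{BDH+14,BCR11} says
that the optimal number of classical bits per use of $\cN_{A\to B}$ is
\[
 I(\cN_{A\to B})=\max_{\phi_{AR}} I(B:R)_{\cN(\phi)},
\]
the largest mutual information between the output and a reference $R$ that
purifies the input.

A \emph{broadcast channel} has several receivers, each of whom gets a separate
message. The rate region for simulating a classical broadcast channel was found
in \cite{CRBT24}, and Cheng, Gao, and Berta \cite{CGB23} solved the quantum
problem. For a finite-dimensional channel with two receivers, each entangled
with the sender alone, the region is given by
\[
 r_1\ge I(\cN_{A\to B_1}),\qquad r_2\ge I(\cN_{A\to B_2}),\qquad
 r_1+r_2\ge I(\cN_{A\to B_1B_2}),
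\]
where the last quantity is the maximum of $H(B_1)+H(B_2)+H(R)-H(B_1B_2R)$.

There are two difficulties in proving this. The constraints involve overlapping
systems $B_1R$, $B_2R$, $B_1B_2R$, and one protocol must work for every input.
The proof in \cite{CGB23} meets the first with a mean-zero decomposition and
complex interpolation of weighted noncommutative $L_p$-spaces. For the second
it splits a purified de Finetti state and invokes the post-selection theorem.
It then returns to single-letter quantities through a dimension bound,
Carath\'eodory's theorem, and a convexity lemma for R\'enyi information. This
raises a question:
\begin{quote}
``Can the same region and the same error exponents be reached by elementary
means?''
\end{quote}

In this paper we show that they can. In \emph{convex splitting} \cite{ADJ17}, a
correlated system is hidden in a random slot among independent decoys, and one
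must show that this looks almost the same as discarding the system. Our
observation is that \emph{discarding a system is the same as hiding it in a
ghost slot that is traced out later}. Give every slot such a ghost twin. Before
the trace, the difference between hiding and discarding changes sign when the
slot is swapped with its twin. Swaps are unitary, so we may insert random signs
into the error without changing its norm. Averaging over the signs removes all
cross terms, for every R\'enyi order in $(1,2]$ and any number of receivers.

For the second difficulty, we fix the entanglement and the decoders and let the
minimax theorem choose the encoder. The error is then controlled by one
symmetric input, which is dominated by a polynomial multiple of a mixture of
i.i.d.\ inputs. Our convex-splitting bound is a sum of monotone norms, so the
triangle inequality finishes the proof.

Sections~\ref{sec:overview} and~\ref{sec:related} list the results and the
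sources of the ideas. Section~\ref{sec:notation} fixes notation. The three
steps of the proof occupy Sections~\ref{sec:convex}, \ref{sec:splitting},
and~\ref{sec:simulation}. The appendices collect standard facts and routine
estimates.

\subsection{Overview of Results}\label{sec:overview}

All systems are finite dimensional, except in Remark~\ref{rem:infinite}.
\begin{enumerate}[1)]
\item \emph{Convex splitting.} Theorem~\ref{thm:convex} recovers the one-shot
multipartite bound \cite[Theorem~3.12]{CGB23}, with the same constants, by
random swaps.

\item \emph{State splitting.} Theorem~\ref{thm:splitting} turns this bound into
one protocol for a compact convex set of inputs. For a single input it gives
\cite[Theorem~4.3]{CGB23}.

\item \emph{Broadcast channel simulation.} Let the sender share free
entanglement with each of $L$ receivers separately. With
$\lceil 2^{nr_\ell}\rceil$ possible messages for receiver $\ell$, the channel
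$\cN^{\otimes n}$ can be simulated with diamond-norm error
\[
 \eps\le\Bigl(k_n\sum_{\varnothing\ne S\subseteq[L]}
 2^{|S|}\,2^{-nE_{r_S}(\cN_S)}\Bigr)^{1/2},
 \qquad k_n=(n+1)^{\frac{L+3}{2}(|A|^2-1)}
\]
(Theorem~\ref{thm:simulation}). Here $r_S=\sum_{\ell\in S}r_\ell$, $\cN_S$ is
the channel to the receivers in $S$, and the exponent is defined in
\eqref{eq:exponent}. In \cite[Theorem~5.11]{CGB23} the factor $k_n$ stands
outside the square root. The capacity region \cite[Theorem~5.12]{CGB23}
follows, and we include its converse (Theorem~\ref{thm:capacity}).
\end{enumerate}
No result of \cite{CGB23} is used in the proofs.

\subsection{Related Work}\label{sec:related}

Convex splitting and the protocol built on it are due to Anshu, Devabathini,
and Jain \cite{ADJ17}. The trace-distance R\'enyi bound for one party was
proved by interpolation in \cite{CG23}. We keep from \cite{CGB23} the plan of
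using multipartite convex splitting and of expanding its error over subsets of
receivers. We write this expansion as the distributive law, as Colomer and
Winter \cite{CW23} do for decoupling. Sen \cite{Sen24} simplified the technique
and obtained bounds in terms of smooth divergences of a fixed state. Our
contribution to this step is the way each term of the expansion is estimated.
It gives the R\'enyi bound directly, without passing through a separate
estimate at order two.

Symmetrization with an independent copy is a classical device in probability
\cite[Chapter~6]{LT91}. The random-sign inequality that we combine with it
expresses the type of the Schatten classes \cite{TJ74}, and its proof is the
easy half of the noncommutative Khintchine inequality \cite{LPP91}. Deeper
noncommutative moment inequalities have recently been applied to soft covering
\cite{LQZ26}. Other recent work on convex splitting includes exact exponents in
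trace distance \cite{CGLQ26}, an approach through hypothesis testing
\cite{Wil26}, and quadratic identities and sharp R\'enyi bounds
\cite{Gou25a,SGG26}. We make no claim that the exponents reproved here are
optimal.

Cao, Jain, and Tomamichel \cite{CJT24} and Gour \cite{Gou25b} removed
post-selection from the single-receiver theorem by a minimax argument over
protocols. That argument mixes protocols using shared randomness. It does not
carry over as it stands, since randomness common to several receivers is not
free in the broadcast problem. We optimize only the sender's operation. This is
the argument of Kretschmann, Schlingemann, and Werner \cite{KSW08} for the
continuity of Stinespring dilations. The operator inequality that we use
afterwards is the one underlying post-selection \cite{CKR09}, and de Finetti
states were first used for channel simulation in \cite{BCR11}. The converse is
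the entropy argument of \cite{CRBT24,CGB23}.

\section{Notation and Information Quantities}\label{sec:notation}

We write $[L]=\{1,\dots,L\}$, $|A|$ for the dimension of $A$, and
$\psi=|\psi\rangle\langle\psi|$. Identity maps are omitted, $\log$ has base
two, and negative powers are taken on the support. The Schatten norms are
$\|X\|_\alpha=(\Tr|X|^\alpha)^{1/\alpha}$. For a difference $\Lambda$ of two
channels on $A$, the diamond norm is
$\|\Lambda\|_\diamond=\max_\psi\|\Lambda(\psi_{AR})\|_1$, over pure states with
$R\cong A$. The fidelity $F=F(\rho,\sigma)=\|\sqrt\rho\sqrt\sigma\|_1$ obeys
the Fuchs--van de Graaf inequalities
\begin{equation}\label{eq:fvdg}
 1-F\le\tfrac12\|\rho-\sigma\|_1\le\sqrt{1-F^2}.
\end{equation}
See \cite{Wat18} for these facts and for the basic properties of the von
Neumann entropy $H$ and the relative entropy $D$.

Throughout, $\alpha\in(1,2]$ and $s=s(\alpha):=1-1/\alpha\le\frac12$. For a
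state $\pi$ and a Hermitian operator $X$, put
\[
 \|X\|_{\alpha,\pi}:=\bigl\|\pi^{-s/2}X\pi^{-s/2}\bigr\|_\alpha
\]
if the support of $X$ lies in that of $\pi$, and $+\infty$ otherwise. The
sandwiched R\'enyi divergence \cite{MDS+13,WWY14} is
$D_\alpha(\rho\|\pi)=\frac1s\log\|\rho\|_{\alpha,\pi}$. We need the following
standard properties.

\begin{proposition}[Matrix inequalities]\label{prop:norm}
Let $\pi$ and $\pi'$ be states.
\begin{enumerate}[(a)]
\item\label{it:norm} $\|\cdot\|_{\alpha,\pi}$ is a norm where it is finite. It
is multiplicative under tensor products, and $\|\pi\|_{\alpha,\pi}=1$.
\item\label{it:holder} $\|X\|_1\le\|X\|_{\alpha,\pi}$.
\item\label{it:mono} If $0\le X\le X'$ and $\pi'\le c\,\pi$, then
$\|X\|_{\alpha,\pi}\le c^s\|X'\|_{\alpha,\pi'}$.
\item\label{it:trace} The function $X\mapsto\Tr X^{\alpha/2}$ is concave and
subadditive on positive semidefinite matrices.
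\end{enumerate}
\end{proposition}

Let $\cN_{A\to B_1\cdots B_L}$ be a channel. The letter $S$ always denotes a
\emph{nonempty} subset of $[L]$. We write $B_S$ for the systems
$(B_\ell)_{\ell\in S}$, $\cN_S$ for the marginal channel $A\to B_S$, and
$\cN_\ell=\cN_{\{\ell\}}$. The multipartite mutual information of a state on
$Q_1\cdots Q_k$ is
\[
 I(Q_1:\dots:Q_k)_\rho
 :=D\Bigl(\rho\,\Big\|\bigotimes\nolimits_i\rho_{Q_i}\Bigr)
 =\sum\nolimits_iH(Q_i)-H(Q_1\cdots Q_k).
\]
The channel quantities of \cite{CGB23} are
\begin{align}
 I(\cN_S)&:=\max_\phi D\Bigl(\cN_S(\phi)\,\Big\|
   \bigotimes\nolimits_{\ell\in S}\cN_\ell(\phi_A)\otimes\phi_R\Bigr),\\
 I_\alpha(\cN_S)&:=\sup_\phi\inf_\sigma D_\alpha\Bigl(\cN_S(\phi)\,\Big\|
   \bigotimes\nolimits_{\ell\in S}\cN_\ell(\phi_A)\otimes\sigma\Bigr),
   \label{eq:Ialpha}\\
 E_r(\cN_S)&:=\sup_{\alpha\in(1,2]}\frac{\alpha-1}{\alpha}
   \bigl(r-I_\alpha(\cN_S)\bigr).\label{eq:exponent}
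\end{align}
Here $\phi$ runs over pure states on $AR$ with $R\cong A$, and $\sigma$ over
states on $R$.

\begin{lemma}[Orders close to one]\label{lem:limit}
There is a constant $\kappa>0$, depending only on $L$ and the dimensions, such
that
\[
 I_\alpha(\cN_S)\le I(\cN_S)+\kappa(\alpha-1)
 \qquad\text{for }0<\alpha-1\le\tfrac1{2(L+1)}.
\]
Moreover $I_\alpha(\cN_S)\ge I(\cN_S)$ for all $\alpha\in(1,2]$. Hence
$E_r(\cN_S)>0$ if and only if $r>I(\cN_S)$.
\end{lemma}

In particular, allowing $\alpha=1$ in \eqref{eq:exponent}, as \cite{CGB23}
does, leaves the supremum unchanged. Proposition~\ref{prop:norm} and
Lemma~\ref{lem:limit} are proved in Appendix~\ref{app:lemmas}.

\section{Convex Splitting}\label{sec:convex}

For each $\ell\in[L]$, fix a state $\tau_\ell$ on $B_\ell$ and an integer
$M_\ell\ge1$. Put $\tau_S=\bigotimes_{\ell\in S}\tau_\ell$ and
$M_S=\prod_{\ell\in S}M_\ell$. Let $C_\ell$ consist of $M_\ell$ copies of
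$B_\ell$, called \emph{slots}. We compare two channels from $B_\ell$ to
$C_\ell$:
\begin{itemize}
\item $\cP_\ell$ puts its input in a uniformly random slot and $\tau_\ell$ in
each other slot;
\item $\cR_\ell$ discards its input and puts $\tau_\ell$ in every slot.
\end{itemize}
With $\cP=\bigotimes_\ell\cP_\ell$ and $\cR=\bigotimes_\ell\cR_\ell$, the
convex-splitting error of a state $\rho_{B_{[L]}R}$ is
\[
 \Delta(\rho):=\|\cP(\rho)-\cR(\rho)\|_1 .
\]

The idea is easiest to see for two parties. Add ghost slots with negative
labels, and let $\rho^{j,k}$ be the state with $B_1$ in slot $j$, $B_2$ in slot
$k$, and decoys elsewhere. The part of the error that involves both parties is
$(\cP_1-\cR_1)\otimes(\cP_2-\cR_2)(\rho)$. It is a partial trace of the
average, over $j,k>0$, of
\[
 \rho^{j,k}-\rho^{-j,k}-\rho^{j,-k}+\rho^{-j,-k}.
\]
This operator changes sign if the first party's slots $\pm j$ are swapped, or
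if the second party's slots $\pm k$ are swapped. Every other swap of twins
fixes it.

\begin{theorem}[$L$-party convex splitting]\label{thm:convex}
Let $\rho_{B_{[L]}R}$ be a state. For each $S$, choose an order
$\alpha_S\in(1,2]$ and a state $\sigma_S$ on $R$. Then
\begin{equation}\label{eq:convex}
 \Delta(\rho)\le\sum_{S}2^{|S|}\,M_S^{-s(\alpha_S)}\,
 \|\rho_{B_SR}\|_{\alpha_S,\,\tau_S\otimes\sigma_S}.
\end{equation}
\end{theorem}

\begin{proof}
Multiply out $\cP=\bigotimes_\ell\bigl(\cR_\ell+(\cP_\ell-\cR_\ell)\bigr)$. A
factor $\cR_\ell$ traces out $B_\ell$ and appends a fixed state, so
\[
 \Delta(\rho)\le\sum_S\|X_S\|_1,\qquad
 X_S:=\Bigl(\bigotimes\nolimits_{\ell\in S}(\cP_\ell-\cR_\ell)\Bigr)
 (\rho_{B_SR}).
\]
Fix $S$, write $\alpha=\alpha_S$, and put
$b=\|\rho_{B_SR}\|_{\alpha,\tau_S\otimes\sigma_S}$. We may assume $b<\infty$.

\emph{Ghost slots.} For each $\ell\in S$, add slots $-1,\dots,-M_\ell$ to the
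slots $1,\dots,M_\ell$. Let $\cP_\ell^{j}$ put its input in slot $j$ and
$\tau_\ell$ in the other $2M_\ell-1$ slots. For
$m\in\prod_{\ell\in S}[M_\ell]$, define
\[
 Y_m:=\Bigl(\bigotimes\nolimits_{\ell\in S}
 \bigl(\cP_\ell^{m_\ell}-\cP_\ell^{-m_\ell}\bigr)\Bigr)(\rho_{B_SR}).
\]
Tracing out the ghost slots turns $\cP_\ell^{-m_\ell}$ into $\cR_\ell$, and the
average of $\cP_\ell^{m_\ell}$ over $m_\ell$ into $\cP_\ell$. It therefore
turns $\sum_mY_m$ into $M_SX_S$. Let
\[
 \pi=\bigotimes\nolimits_{\ell\in S}\tau_\ell^{\otimes2M_\ell}\otimes\sigma_S,
 \qquad Z_m=\pi^{-s/2}Y_m\pi^{-s/2}.
\]
Each $Y_m$ is a signed sum of $2^{|S|}$ states. Each of these states has
$\|\cdot\|_{\alpha,\pi}$-norm $b$ by Proposition~\ref{prop:norm}\ref{it:norm}.
Together with Proposition~\ref{prop:norm}\ref{it:holder}, this gives
\begin{equation}\label{eq:ghost}
 \|Z_m\|_\alpha\le2^{|S|}b,\qquad
 M_S\|X_S\|_1\le\Bigl\|\sum_mY_m\Bigr\|_1\le\Bigl\|\sum_mZ_m\Bigr\|_\alpha .
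\end{equation}

\emph{Random swaps.} Draw independent uniform signs $\xi_{\ell,j}$ for
$\ell\in S$ and $j\in[M_\ell]$. Let the unitary $U$ swap slots $j$ and $-j$ of
party $\ell$ whenever $\xi_{\ell,j}=-1$. Conjugation by $U$ fixes $\pi$ and
multiplies $\cP_\ell^{j}-\cP_\ell^{-j}$ by $\xi_{\ell,j}$. Hence
\[
 UZ_mU^\dagger=\chi_mZ_m,\qquad
 \chi_m:=\prod\nolimits_{\ell\in S}\xi_{\ell,m_\ell}.
\]
If $m\ne m'$, some sign occurs exactly once in $\chi_m\chi_{m'}$, so
$\Ex\,\chi_m\chi_{m'}=0$. Thus $\Ex(\sum_m\chi_mZ_m)^2=\sum_mZ_m^2$. The $Z_m$
are Hermitian. Unitary invariance, followed by the concavity and subadditivity
in Proposition~\ref{prop:norm}\ref{it:trace}, now gives
\[
 \Bigl\|\sum_mZ_m\Bigr\|_\alpha^\alpha
 =\Ex\Tr\Bigl[\Bigl(\sum_m\chi_mZ_m\Bigr)^{2}\Bigr]^{\alpha/2}
 \le\Tr\Bigl[\sum_mZ_m^2\Bigr]^{\alpha/2}
 \le\sum_m\|Z_m\|_\alpha^\alpha .
\]
The last sum has $M_S$ terms, so \eqref{eq:ghost} yields
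$\|X_S\|_1\le M_S^{1/\alpha-1}\,2^{|S|}b$.
\end{proof}

Optimizing each $\alpha_S$ and $\sigma_S$ in \eqref{eq:convex} gives the bound
of \cite[Theorem~3.12]{CGB23}.

\section{Multipartite Quantum State Splitting}\label{sec:splitting}

We first specify the communication model.

\begin{definition}[Protocol]\label{def:protocol}
An \emph{$(M_1,\dots,M_L)$-protocol} with input $A$ has three steps.
\begin{enumerate}[1.]
\item The sender and receiver $\ell$ share a state of their choice on registers
$C_\ell'$ and $C_\ell$, respectively. These $L$ states are in tensor product
with each other and with the input and its reference.
\item The sender applies a quantum instrument to $AC'_{[L]}$. It has classical
outcomes $J_\ell\in[M_\ell]$ and a possibly trivial quantum output $E$. She
sends $J_\ell$ to receiver $\ell$.
\item Receiver $\ell$ applies a channel from $J_\ell C_\ell$ to $B_\ell$.
\end{enumerate}
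We identify the protocol with the resulting channel from $A$ to $B_{[L]}E$.
\end{definition}

Let $V:A\to B_{[L]}E$ be an isometry, $\cV=V(\cdot)V^\dagger$, and
$\cN=\Tr_E\circ\cV$. Fix $\tau_\ell$ and $M_\ell$ as in
Section~\ref{sec:convex}. For a state $\rho$ on $A$ with purification
$\psi^\rho_{AR}$, put
\[
 f(\rho):=F\bigl(\cP\circ\cN(\psi^\rho),\ \cR\circ\cN(\psi^\rho)\bigr).
\]

\begin{theorem}[$L$-party state splitting for a set of inputs]
\label{thm:splitting}
The function $f$ is convex, continuous, and independent of the purification.
Let $\rho_*$ be any minimizer of $f$ on a nonempty compact convex set $\cK$ of
states. Then there is an $(M_1,\dots,M_L)$-protocol $\widehat\cV$ with
\[
 \tfrac12\bigl\|(\widehat\cV-\cV)(\psi^\rho)\bigr\|_1
 \le\sqrt{\Delta\bigl(\cN(\psi^{\rho_*})\bigr)}
 \qquad\text{for all }\rho\in\cK .
\]
\end{theorem}

\begin{proof}
Receiver $\ell$ holds the slots $C_\ell$, each in the state $\tau_\ell$. The
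sender holds a purifying register for each slot, and these form $C'_\ell$.
Write $C,C',J$ for $C_{[L]},C'_{[L]},J_{[L]}$. Let $U_0:A\to AC'C$ be the
isometry that appends this shared state.

For $m\in\prod_\ell[M_\ell]$, let $V_m:A\to EC'C$ be the following isometry. It
applies $V$, puts each $B_\ell$ in slot $m_\ell$, and sets the purifying
register of that slot to $|0\rangle$. It prepares all other slots and their
purifying registers as $U_0$ does. Define the isometry
\[
 U_1:=M_{[L]}^{-1/2}\sum_m|m\rangle_J\otimes V_m .
\]
Let $\mathcal D$ be the operation in which the sender measures $J$, sends
$m_\ell$ to receiver $\ell$ and keeps only $E$, while receiver $\ell$ keeps
only slot $m_\ell$. Then $\mathcal D(U_1(\cdot)U_1^\dagger)=\cV$. It remains to
approximate $U_1$ from $U_0$ by acting on the sender's side.

The marginals of $U_1|\psi^\rho\rangle$ and $U_0|\psi^\rho\rangle$ on $CR$ are
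$\cP\circ\cN(\psi^\rho)$ and $\cR\circ\cN(\psi^\rho)$. By Uhlmann's theorem
(Fact~\ref{fact:uhlmann}),
\begin{equation}\label{eq:bilinear}
 f(\rho)=\max_{W}\ \re\Tr\bigl[\rho\,U_1^\dagger(W\otimes\one_C)U_0\bigr],
\end{equation}
where $W:AC'\to JEC'$ runs over contractions. This proves the first assertion.
The objective is bilinear in $(\rho,W)$. By the minimax theorem
(Fact~\ref{fact:minimax}), one contraction $W$ makes it at least $f(\rho_*)$
for all $\rho\in\cK$.

Let the sender apply a channel having $W$ as a Kraus operator, for instance
$X\mapsto WXW^\dagger+\Tr[(\one-W^\dagger W)X]\,|0\rangle\langle0|$. On input
$\psi^\rho$ with $\rho\in\cK$, the resulting state dominates
$WU_0\psi^\rho U_0^\dagger W^\dagger$. Its fidelity with
$U_1|\psi^\rho\rangle$ is thus at least $f(\rho_*)$. By \eqref{eq:fvdg}, the
trace distance between the two is at most
\[
 \sqrt{1-f(\rho_*)^2}\le\sqrt{2\bigl(1-f(\rho_*)\bigr)}
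 \le\sqrt{\Delta\bigl(\cN(\psi^{\rho_*})\bigr)} .
\]
Applying $\mathcal D$ completes the protocol and does not increase this
distance.
\end{proof}

\begin{remark}
Take $A=B_{[L]}E$, $V=\one$, and $\cK$ a single state. Then
Theorems~\ref{thm:convex} and~\ref{thm:splitting} give the one-shot
state-splitting bound of \cite[Theorem~4.3]{CGB23}.
\end{remark}

\section{Entanglement-Assisted Quantum Broadcast Channel Simulation}
\label{sec:simulation}

\begin{definition}[Simulation error and capacity region]
A protocol $\widehat\cN$ \emph{simulates} a channel $\cN$ with error
$\eps=\frac12\|\widehat\cN-\cN\|_\diamond$. A vector $(r_1,\dots,r_L)$ is
\emph{achievable} if there are $(M_{1,n},\dots,M_{L,n})$-protocols simulating
$\cN^{\otimes n}$ with errors $\eps_n\to0$ and
$\limsup_n\frac1n\log M_{\ell,n}\le r_\ell$ for all $\ell$. The \emph{capacity
region} $\mathcal C(\cN)$ is the closure of the set of achievable vectors.
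\end{definition}

\begin{theorem}[Achievability at every blocklength]\label{thm:simulation}
Let $\cN_{A\to B_1\cdots B_L}$ be a finite-dimensional channel. Let $n\ge1$,
$r_\ell\ge0$, and let $M_\ell\ge2^{nr_\ell}$ be integers. There is an
$(M_1,\dots,M_L)$-protocol that simulates $\cN^{\otimes n}$ with error
\begin{equation}\label{eq:main}
 \eps\le\Bigl(k_n\sum_{S}2^{|S|}\,2^{-nE_{r_S}(\cN_S)}\Bigr)^{1/2},
 \qquad k_n:=(n+1)^{\frac{L+3}{2}(|A|^2-1)},
\end{equation}
where $r_S=\sum_{\ell\in S}r_\ell$. The same bound holds for coherent feedback
simulation, that is, for simulating a Stinespring isometry of $\cN^{\otimes n}$
whose environment stays with the sender.
\end{theorem}

\begin{theorem}[Capacity region]\label{thm:capacity}
For every finite-dimensional channel $\cN_{A\to B_1\cdots B_L}$,
\[
 \mathcal C(\cN)=\bigl\{(r_1,\dots,r_L)\in\mathbb R^L:\
 r_S\ge I(\cN_S)\ \text{ for all }\varnothing\ne S\subseteq[L]\bigr\}.
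\]
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:capacity}]
Suppose $r_S>I(\cN_S)$ for all $S$. By Lemma~\ref{lem:limit}, all exponents in
\eqref{eq:main} are positive. With $M_\ell=\lceil2^{nr_\ell}\rceil$ the error
therefore vanishes exponentially. Taking the closure proves one inclusion.

For the converse, fix $S$ and a pure state $\phi_{AR}$ attaining $I(\cN_S)$.
Run an $(M_1,\dots,M_L)$-protocol with error $\eps_n$ on $\phi^{\otimes n}$,
and consider the state just before decoding. The sender has not changed the
marginal on $C_SR^n$, which is still a product over the $C_\ell$ and $R^n$.
Since the messages are classical,
\[
 H(J_\ell C_\ell)\le\log M_\ell+H(C_\ell),\qquad
 H(J_SC_SR^n)\ge H(C_SR^n)=\sum_{\ell\in S}H(C_\ell)+H(R^n).
\]
So the multipartite mutual information of the systems
$(J_\ell C_\ell)_{\ell\in S}$ and $R^n$ is at most $\log M_S$. By data
processing, the local decoders do not increase it. The decoded state is within
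trace distance $\eps_n$ of $\cN_S(\phi)^{\otimes n}$. Fannes' continuity bound,
applied to each entropy, gives
\[
 nI(\cN_S)\le\log M_S+O(n\eps_n+1),
\]
with a constant depending only on $L$ and the dimensions of $A,B_1,\dots,B_L$.
Divide by $n$ and let $n\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:simulation}]
Let $R\cong A$, let $\zeta=\int\phi_{AR}^{\otimes n}\,\mathrm d\phi$ be the
uniform mixture of pure i.i.d.\ states, and put $g=(n+1)^{|A|^2-1}$. By
Fact~\ref{fact:symmetric},
\begin{equation}\label{eq:dominate}
 \psi\le g\,\zeta\qquad
 \text{for every pure state $\psi$ in the symmetric subspace of }(AR)^n .
\end{equation}
Let $V$ be a Stinespring isometry of $\cN$. Apply Theorem~\ref{thm:splitting}
to $V^{\otimes n}$, with $\cK$ the set of all states on $A^n$ and with decoys
$\tau_\ell:=\cN_\ell^{\otimes n}(\zeta_{A^n})$.

The decoys are permutation invariant. Permuting the $n$ factors of the input
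therefore permutes the $n$ factors of every slot, in both arguments of the
fidelity $f$. So $f$ is permutation invariant. Being convex, it has a
permutation-invariant minimizer. This minimizer has a purification $\psi$ in
the symmetric subspace (Fact~\ref{fact:symmetric}). We obtain a protocol that
simulates $\cV^{\otimes n}$ with error $\eps$ satisfying
\begin{equation}\label{eq:reduce}
 \eps^2\le\Delta\bigl(\cN^{\otimes n}(\psi)\bigr).
\end{equation}

Fix $S$ and $\alpha$, and let $\pi=\tau_S\otimes\zeta_{R^n}$. Inequality
\eqref{eq:dominate} also holds for every $\phi^{\otimes n}$. Taking marginals
gives $\cN_\ell(\phi_A)^{\otimes n}\le g\,\tau_\ell$. It also gives
$\sigma^{\otimes n}\le g\,\zeta_{R^n}$ for every state $\sigma$ on $R$, since
$\sigma$ has a purification on $AR$. Hence, for all $\phi$ and $\sigma$,
\[
 \pi_{\phi,\sigma}^{\otimes n}\le g^{|S|+1}\pi,\qquad
 \pi_{\phi,\sigma}:=\bigotimes\nolimits_{\ell\in S}\cN_\ell(\phi_A)
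 \otimes\sigma .
\]
By \eqref{eq:dominate} and
Proposition~\ref{prop:norm}\ref{it:norm},\ref{it:mono},
\begin{align*}
 \bigl\|\cN_S^{\otimes n}(\psi)\bigr\|_{\alpha,\pi}
 &\le g\,\bigl\|\cN_S^{\otimes n}(\zeta)\bigr\|_{\alpha,\pi}
 \le g\,\sup_\phi\bigl\|\cN_S(\phi)^{\otimes n}\bigr\|_{\alpha,\pi}\\
 &\le g^{1+s(|S|+1)}\sup_\phi\inf_\sigma
   \|\cN_S(\phi)\|_{\alpha,\pi_{\phi,\sigma}}^{\,n}
 \le k_n\,2^{nsI_\alpha(\cN_S)}.
\end{align*}
The last step uses \eqref{eq:Ialpha} and $1+s(|S|+1)\le(L+3)/2$. Now bound
\eqref{eq:reduce} by Theorem~\ref{thm:convex} with $\sigma_S=\zeta_{R^n}$.
Since $M_S\ge2^{nr_S}$,
\[
 \eps^2\le k_n\sum_S2^{|S|}\,
 2^{-n\,s(\alpha_S)\,(r_S-I_{\alpha_S}(\cN_S))}.
\]
The protocol does not depend on the orders $\alpha_S$, so we may optimize each
of them. This proves \eqref{eq:main} for $\cV^{\otimes n}$. Discarding $E^n$
proves it for $\cN^{\otimes n}$.
\end{proof}

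\begin{remark}[Rates approaching the boundary]
Let the rates depend on $n$, with $r_S\ge I(\cN_S)+a_n$ for all $S$, where
$a_n=\Theta(n^{-t})$ is positive and $0<t<\frac12$. Taking
$\alpha=1+a_n/(2\kappa)$ in Lemma~\ref{lem:limit} gives
$E_{r_S}(\cN_S)\ge a_n^2/(8\kappa)$ for large $n$. The error is then at most
$2^{-\Omega(n^{1-2t})}$. The dispersion constant in
\cite[Proposition~5.9]{CGB23} comes from a finer expansion of the same
exponent, which we do not reprove.
\end{remark}

\begin{remark}[Infinite-dimensional outputs]\label{rem:infinite}
Let $A$ be finite dimensional and the $B_\ell$ separable. Follow $\cN$ by local
channels $X\mapsto P_\ell XP_\ell+\Tr[(\one-P_\ell)X]\,|0\rangle\langle0|$,
with finite-rank projections $P_\ell\uparrow\one$. The Choi states converge in
trace norm, so the truncated channels converge to $\cN$ in diamond norm. Local
channels do not increase $I_\alpha$, by data processing for $D_\alpha$
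\cite{BST18}. Hence $\cN^{\otimes n}$ can be simulated with any error strictly
larger than the right side of \eqref{eq:main}. For $|A|\ge2$ we have
$\sqrt{k_n}<k_n$, so the bound of \cite[Theorem~5.11]{CGB23} follows in this
case too.
\end{remark}

\appendix

\section{Technical Lemmas}\label{app:lemmas}

\begin{fact}[Uhlmann's theorem \cite{Uhl76,Wat18}]\label{fact:uhlmann}
For unit vectors $|u\rangle_{XZ}$ and $|v\rangle_{YZ}$,
\[
 F(u_Z,v_Z)=\bigl\|\Tr_Z|u\rangle\langle v|\bigr\|_1
 =\max_{W}\re\,\langle v|W\otimes\one_Z|u\rangle ,
\]
where $W:X\to Y$ runs over operators of operator norm at most one.
\end{fact}

\begin{fact}[Bilinear minimax theorem \cite{Sio58}]\label{fact:minimax}
Let $\mathcal X$ and $\mathcal Y$ be nonempty compact convex subsets of
finite-dimensional real vector spaces, and let $h$ be real bilinear. Then
$\min_{x\in\mathcal X}\max_{y\in\mathcal Y}h(x,y)
=\max_{y\in\mathcal Y}\min_{x\in\mathcal X}h(x,y)$.
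\end{fact}

\begin{proof}[Proof of Proposition~\ref{prop:norm}]
Part \ref{it:norm} follows from the definition. Part \ref{it:holder} is
H\"older's inequality for $X=\pi^{s/2}(\pi^{-s/2}X\pi^{-s/2})\pi^{s/2}$, since
$\frac s2+\frac1\alpha+\frac s2=1$ and $\|\pi^{s/2}\|_{2/s}=1$.

Recall that $x\mapsto x^{-t}$ is operator decreasing for $0\le t\le1$
\cite{Bha97}. In \ref{it:mono} we may assume that the right side is finite. We
have $(c\pi+\eta\one)^{-s}\le(\pi'+\eta\one)^{-s}$ for $\eta>0$. Multiply by
$X^{1/2}$ on both sides and let $\eta\downarrow0$. Schatten norms are monotone
on positive matrices, so
\[
 \|X\|_{\alpha,\pi}=\|X^{1/2}\pi^{-s}X^{1/2}\|_\alpha
 \le c^s\|X\|_{\alpha,\pi'}\le c^s\|X'\|_{\alpha,\pi'} .
\]

For \ref{it:trace}, let $t=\alpha/2\le1$. By the scalar Jensen inequality,
$\Tr X^t$ is the minimum of $\sum_i\langle e_i|X|e_i\rangle^t$ over orthonormal
bases, so it is concave. Subadditivity is McCarthy's inequality \cite{McC67}.
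For $X,Y>0$ it follows from
\[
 \Tr(X+Y)^t=\Tr X(X+Y)^{t-1}+\Tr Y(X+Y)^{t-1}\le\Tr X^t+\Tr Y^t ,
\]
and the general case follows by continuity.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:limit}]
Put $t=\alpha-1$. We use the standard comparison \cite[Chapter~4]{Tom16}, valid
for states with the support of $\rho$ inside that of $\pi$:
\[
 D(\rho\|\pi)\le D_\alpha(\rho\|\pi)\le\tfrac1t\log\Tr\rho^{1+t}\pi^{-t}.
\]
The first inequality gives $I_\alpha(\cN_S)\ge I(\cN_S)$, because
$\sigma=\phi_R$ is optimal for $D$.

For the upper bound take $\sigma=\phi_R$. Then $\rho=\cN_S(\phi)$ is a state on
$k=|S|+1$ systems, each of dimension at most $d$, say, and $\pi$ is the product
of its marginals $\rho_1,\dots,\rho_k$. Restrict each system to the support of
its marginal. Let $(\lambda_i,u_i)$ and $(\mu_j,v_j)$ be the positive
eigenvalues and corresponding orthonormal eigenvectors of $\rho$ and $\pi$.
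Following \cite{NS09}, draw $(i,j)$ with probability
$\lambda_i|\langle u_i|v_j\rangle|^2$ and set $z=\lambda_i/\mu_j$. Then
$\Ex\log z=D(\rho\|\pi)$, $\Ex z^t=\Tr\rho^{1+t}\pi^{-t}$, and
$\Ex z^{-1}\le1$. The arithmetic--geometric mean inequality for the commuting
operators $\rho_a^{-1}$ gives
\[
 \Ex z^{1/k}\le\Tr\rho\,\pi^{-1/k}
 \le\frac1k\sum_{a=1}^k\Tr\rho_a\rho_a^{-1}\le d .
\]
For $0<t\le1/(2k)$, Taylor's theorem and the bound $x^2/2\le e^x$ for $x\ge0$
give
\[
 z^t\le1+t\ln z+\tfrac12t^2(\ln z)^2\max\{1,z^t\}
 \le1+t\ln z+4k^2t^2\bigl(z^{-1}+z^{1/k}\bigr).
\]
Take expectations and use $\ln(1+x)\le x$. This yields
$D_\alpha(\rho\|\pi)\le D(\rho\|\pi)+4k^2(1+d)\,t\log e$, uniformly in $\phi$.
\end{proof}

\section{The Symmetric Subspace}\label{app:symmetric}

\begin{fact}[{\cite{CKR09}, \cite[Chapter~7]{Wat18}}]\label{fact:symmetric}
Let $R\cong A$, and let $\mathrm d\phi$ be the unitarily invariant probability
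measure on pure states of $AR$. The projection onto the symmetric subspace of
$(AR)^n$ equals
\[
 \binom{n+|A|^2-1}{n}\int\phi^{\otimes n}\,\mathrm d\phi ,
\]
and the binomial coefficient is at most $(n+1)^{|A|^2-1}$. If a state $\rho$ on
$A^n$ is permutation invariant, then its purification
$(\sqrt\rho\otimes\one)\bigl(\sum_i|i\rangle_A|i\rangle_R\bigr)^{\otimes n}$
lies in this subspace.
\end{fact}

Inequality \eqref{eq:dominate} follows because a pure state in a subspace is
dominated by the projection onto that subspace.

\end{document}
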